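# One Scalar or Two: The Robust Objectives That Reduce to Expected Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several distributionally robust objectives become ordinary expected losses once a few auxiliary scalars are trained together with the model. Stochastic gradient and federated methods then apply without knowledge of the data distribution. We determine which objectives admit such a *lift*. Among nontrivial convex risk measures, one scalar suffices exactly for the $f$-divergence penalties. Among nontrivial coherent risk measures, one scalar suffices exactly for mean–CVaR, and two suffice exactly for the $f$-divergence balls. The lift need not be convex, smooth, or equivariant; it only has to depend on its scalars in a Lipschitz manner. It follows that every convex Bayes risk measure is an optimized certainty equivalent. This settles a question left open by Embrechts, Mao, Wang, and Wang, and removes the continuity hypothesis from their characterization of Expected Shortfall. We also show that each further scalar strictly enlarges the class, and we characterize the coherent objectives that have a jointly convex lift with any given number of scalars.

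**Index Terms.** Distributionally robust optimization, conditional value-at-risk, $f$-divergence, Bayes risk, optimized certainty equivalent, surrogate losses.

## I. Introduction

Most learning algorithms are built to minimize an expectation, because one sample then gives an unbiased subgradient. Distributionally robust optimization (DRO) replaces the expectation by a worst case over reweightings of the data. The resulting objective is nonlinear in the data distribution, and this convenience is lost.

For some objectives it can be recovered. The Conditional Value-at-Risk (CVaR) is the minimum of an expected loss over one threshold [2]. Rahimi and Kalogerias [1] use this fact in federated learning with an unknown participation law. They append the threshold to the model and run the risk-neutral algorithm on the enlarged problem. The worst-case reweighting is then carried out by a scalar weight in each local update, although no party knows the distribution being reweighted.

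This paper asks how far that device reaches: *which robust objectives are minima of an expected loss over $k$ auxiliary scalars?* Duality supplies examples. The converse is harder, since a lift need not come from duality, and its scalars need not have any interpretation.

### A. Prior Work

*Constructions.* An $f$-divergence penalty has a one-scalar dual, the optimized certainty equivalent (OCE) of Ben-Tal and Teboulle [4], who also studied when an OCE is coherent. An $f$-divergence ball has a two-scalar dual [5], [6]. These formulas underlie much of the statistical and algorithmic theory of DRO [7], [8].

*Converse results.* The closest work is that of Embrechts, Mao, Wang, and Wang [3]. They call a risk measure *Bayes* if it is the minimum of an expected loss over one scalar, and the minimizer is translation equivariant. Under a lower semicontinuity condition, they show that the coherent Bayes risk measures are the mixtures of the mean and one CVaR. They leave the description without coherence open, including whether a convex Bayes risk measure must be an OCE. We know of no earlier converse for two scalars, or for one scalar without equivariance.

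*Elicitation complexity.* A related literature counts the reports needed to predict a given statistic by loss minimization [9]–[12], with particular attention to Bayes risks [10], [11]. There the statistic is fixed and the dimension is bounded. Here the dimension is fixed and all objectives are classified.

*Concavity in the distribution.* A minimum of expectations is concave under mixtures. This property and its dual meaning were studied in [13], [14]. Lemma 1 below is an observation of the same kind.

### B. Motivation for the Approach

In [1], the lift has two readings. In the primal reading, its slope is the weight placed on a sample. In the dual reading, that weight is a worst-case likelihood ratio. We show that this correspondence is forced in every lift. As a result, a lift must contain a copy of each tangent to the adversary's penalty, viewed as a function of the *law* of the likelihood ratio.

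Shifting the loss produces a one-parameter family of tangents, which uses up one scalar. For a coherent objective, rescaling the loss uses up a second. If no scalar remains, the tangent cannot turn, and it defines a single $f$-divergence.

***Contributions.***

- *One scalar.* The liftable convex objectives are the divergence penalties, and the coherent ones are mean–CVaR (Theorem 1). This answers the question of [3] (Corollary 1).
- *Two scalars.* The liftable coherent objectives are the divergence balls (Theorem 2).
- *A strict hierarchy.* A nondegenerate intersection of $m$ divergence balls needs exactly $m+1$ scalars (Theorem 3).
- *Convex lifts.* For every $k$, the coherent objectives with a jointly convex $k$-scalar lift are described by convex sets of dimension at most $k$ (Theorem 4).

**Paper organization.** Section II defines lifts. Section III gives their primal and dual descriptions. Section IV proves the characterizations. Section V gives examples, and Section VI lists what remains open.

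## II. Problem Definition

### A. Robust Objectives as Risk Measures

Random variables live on $[0,1]$ with Lebesgue measure, and a *simple* one takes finitely many values. A bounded random variable $X$ represents the loss of a model on a random sample.

A *convex risk measure* is a convex, monotone map $\rho:L^\infty\to\mathbb R$ that depends only on the law of $X$ and satisfies $\rho(X+c)=\rho(X)+c$ and $\rho(0)=0$. It is *coherent* if it is also positively homogeneous. It is *nontrivial* if it is not the mean.

A *density* is a random variable $W\ge0$ with $\mathbb EW=1$. By the theorem of Jouini, Schachermayer, and Touzi [15], every convex risk measure in the above sense satisfies

$$
\rho(X)=\sup_{W\text{ density}}\{\mathbb E[WX]-D(W)\},\qquad D(W):=\sup_{X\in L^\infty}\{\mathbb E[WX]-\rho(X)\}. \tag{1}
$$

The *penalty* $D$ is nonnegative. If $\rho$ is coherent, then $D$ takes only the values $0$ and $\infty$, and $\{D=0\}$ is the ambiguity set.

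We will use one elementary identity. Let $\phi:\mathbb R\to\mathbb R\cup\{\infty\}$ be finite somewhere, with conjugate $\phi^*(u)=\sup_v\{uv-\phi(v)\}$. For integrable $U$,

$$
\sup_{V\text{ simple}}\mathbb E[UV-\phi(V)]=\mathbb E\,\phi^*(U). \tag{2}
$$

Indeed, $\phi^*$ is the supremum of countably many of its defining affine functions. Let $V$ select the best of the first $n$, and apply monotone convergence.

### B. Scalar Lifts

**Definition 1 (Lift).** A *$k$-scalar lift* of $\rho$ consists of a set $Z\subseteq\mathbb R^k$ and a function $g:Z\times\mathbb R\to\mathbb R\cup\{\infty\}$, Borel in its second argument and satisfying Assumption 1, such that

$$
\boxed{\ \rho(X)=\min_{z\in Z}\mathbb E\,g(z,X)\quad\text{for all }X\in L^\infty.\ } \tag{3}
$$

Constant losses show that $g(z,y)\ge y$, so the expectations are well defined. We discard any $z$ with $g(z,\cdot)\equiv\infty$. Under (3), minimizing $\rho(\ell(\theta;\xi))$ over a model $\theta$ amounts to minimizing $\mathbb E\,g(z,\ell(\theta;\xi))$ over $(\theta,z)$.

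**Assumption 1 (Lipschitz Dependence on the Scalars).** For every $R$, the set $Z$ is covered by countably many pieces, each with a constant $C$ such that the following holds. If $z,z'$ lie in the piece and $|y|,|g(z,y)|\le R$, then some $y'$ satisfies

$$
|y'-y|\le C\|z-z'\|,\qquad g(z',y')\le g(z,y)+C\|z-z'\|.
$$

This is a piecewise form of sub-Lipschitz continuity of the epigraph [17]. Every locally Lipschitz $g$ satisfies it with $y'=y$. Allowing $y'\ne y$ accommodates dual formulas whose domain moves with $z$.

*Remark 1.* Without a condition of this kind the count is meaningless, because a space-filling curve encodes two scalars continuously in one. Attainment in (3) is needed for a similar reason, since a smooth curve can be dense in the plane.

### C. Divergence Penalties and Balls

A *generator* is a lower semicontinuous convex function $h:\mathbb R\to[0,\infty]$ that vanishes at $1$, is finite near $1$, and is infinite on $(-\infty,0)$. Its $f$-divergence is $\mathbb E\,h(W)$. Absorbing the radius into $h$, define

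$$
\rho_h^{\rm pen}(X)=\sup_W\{\mathbb E[WX]-\mathbb E\,h(W)\},\qquad
\rho_h^{\rm ball}(X)=\sup_W\{\mathbb E[WX]:\mathbb E\,h(W)\le1\},
$$

where $W$ ranges over densities. If $h$ is zero on $[a,b]$ and infinite elsewhere, both reduce to the *mean–CVaR* objective

$$
(1-\gamma)\,\mathbb EX+\gamma\operatorname{CVaR}^\alpha(X),\qquad \gamma=1-a,\quad \alpha=\frac{1-a}{b-a}. \tag{4}
$$

We allow $b=\infty$, in which case $\operatorname{CVaR}^0$ is the essential supremum.

## III. Proposed Approach: Reading a Lift Through Its Weights

### A. The Standard (Primal) Lifts

The following duality formula is standard [4]–[6]. We include a proof to verify attainment and Assumption 1.

**Proposition 1 (Lagrangian Lifts).** *Let $h_0,\dots,h_m$ be generators, $m\ge0$, and let*

$$
\rho(X)=\sup_W\{\mathbb E[WX]-\mathbb E\,h_0(W):\ \mathbb E\,h_i(W)\le1,\ 1\le i\le m\}.
$$

*Put $H_\lambda=h_0+\sum_{i\geq 1}\lambda_ih_i$, with $0\cdot\infty=\infty$. Then*

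$$
g(\beta,\lambda;y)=\beta+\sum_i\lambda_i+H_\lambda^*(y-\beta),\qquad (\beta,\lambda)\in\mathbb R\times[0,\infty)^m,
$$

*is an $(m+1)$-scalar lift of $\rho$.*

*Proof.* The Fenchel–Young inequality gives $\rho(X)\le\mathbb E\,g(\beta,\lambda;X)$ for all $(\beta,\lambda)$.

Perturb the constraints to $\mathbb EW=1+u_0$ and $\mathbb E\,h_i(W)\le1+u_i$. The optimal value is concave in $u$. It is finite near $0$, because $W\ge0$ and the constant $1+u_0$ is feasible. It therefore has a supergradient $(\beta,\lambda)$ at $0$, with $\lambda\ge0$. For every simple $W$ with values in the domain of $H_\lambda$, the supergradient inequality reads

$$
\beta+\sum_i\lambda_i+\mathbb E[W(X-\beta)-H_\lambda(W)]\le\rho(X).
$$

By (2), this pair attains (3).

For Assumption 1, consider the pieces on which $|\beta|\le j$, a fixed subset of the $\lambda_i$ lies in $[1/j,j]$, and the others vanish. For $z,z'$ in one piece, put $\tau=(1+j\|z-z'\|)^{-1}$. Then $H_{\lambda'}\ge\tau H_\lambda$, so $H_{\lambda'}^*(\tau x)\le\tau H_\lambda^*(x)$. Since $1-\tau\le j\|z-z'\|$, the point $y'=\beta'+\tau(y-\beta)$ has the required properties. ∎

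Thus $\rho_h^{\rm pen}$ has a one-scalar lift. Taking $h_0=0$ on $[0,\infty)$ shows that $\rho_h^{\rm ball}$ has a two-scalar lift.

### B. Dual Interpretation of an Arbitrary Lift

Let $g$ be any lift of a nontrivial convex risk measure $\rho$, and set

$$
f_z(w):=\sup_y\{wy-g(z,y)\}.
$$

Each $f_z$ is convex and lower semicontinuous, and $f_z(1)\le0$.

Let $a$ be the infimum of $\operatorname{ess\,inf}W$, and $b$ the supremum of $\operatorname{ess\,sup}W$, over densities with $D(W)<\infty$. Nontriviality gives $0\le a<1<b\le\infty$. Let $\mathcal N$ be the set of laws with mean one and compact support in $(a,b)$. We write $\nu[f]=\int f\,d\nu$.

**Lemma 1 (Penalty of a Lift).** *For every density $W$,*

$$
D(W)=\sup_{z\in Z}\mathbb E\,f_z(W). \tag{5}
$$

*Hence $D$ is a function $D(\nu)$ of the law of $W$, it is convex under mixtures of laws, and $D(\delta_1)=0$. The first supremum in (1) may be restricted to densities with law in $\mathcal N$.*

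*Proof.* Substitute (3) into the definition of $D$ and exchange the two suprema. Then (2) and Fenchel–Young give (5). The stated consequences follow, using $f_z(1)\le0\le D$.

Suppose $D(W)<\infty$. For a finite $\sigma$-field $\mathcal G$ and $0<\varepsilon<1$, put

$$
W'=(1-\varepsilon)\,\mathbb E[W\mid\mathcal G]+\varepsilon. \tag{6}
$$

The law of $W'$ lies in $\mathcal N$. Jensen's inequality gives $\mathbb E f(W')\le\mathbb E f(W)$ for every lower semicontinuous convex $f$, so $D(W')\le D(W)$. Finally, $\mathbb E[W'X]\to\mathbb E[WX]$ as $\varepsilon\to0$ and $\|\mathbb E[X\mid\mathcal G]-X\|_\infty\to0$. ∎

*Remark 2.* A convex $h:(a,b)\to[0,\infty)$ with $h(1)=0$ extends to a generator, by taking limits at the endpoints and setting $h=\infty$ outside $[a,b]$. The approximation (6) also applies to $\rho_h^{\rm pen}$ and $\rho_h^{\rm ball}$. To identify $\rho$ with either one, it therefore suffices to match the penalties on $\mathcal N$.

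## IV. Characterization of Liftable Objectives

We first show that a lift must contain all tangents of $D$, which limits how many there can be. We then treat one scalar, two scalars, and the general case.

A *window* is a compact interval $J\subset(a,b)$ with $1$ in its interior. Let $\mathcal N_J$ be the set of laws in $\mathcal N$ supported within $J$. Let $\mathcal N_J^+$ be the nonempty convex subset of those whose support is all of $J$. Define

$$
\mathcal F=\{f:(a,b)\to\mathbb R\ \text{convex}:\ \nu[f]\le D(\nu)\text{ for all }\nu\in\mathcal N\},
$$

with the topology of locally uniform convergence. This set is convex and contains $0$, and its members satisfy $f(1)\le0$. We call $f\in\mathcal F$ a *$J$-tangent* if $\nu[f]=D(\nu)$ for some $\nu\in\mathcal N_J^+$.

Adding a multiple of $w-1$ to $f$ changes no integral against $\mathcal N$. Every member of $\mathcal F$ can thus be normalized to lie in the convex set

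$$
\mathcal F^\circ=\{f\in\mathcal F:\ f\ge f(1)\}.
$$

All of these objects depend on $\rho$ alone.

### A. Preliminary Lemmata

In Lemmata 2–4, $\rho$ is nontrivial and $g$ is a $k$-scalar lift of it.

**Lemma 2 (Compactness).** *Each $f_z$, restricted to $(a,b)$, belongs to $\mathcal F$. Hence $D(\nu)=\sup_{f\in\mathcal F^\circ}\nu[f]$ on $\mathcal N$. For every window $J$ there are $\varepsilon_J>0$ and $C_J<\infty$ such that*

$$
\varepsilon_J\max_J\,(f-f(1))\le C_J-f(1)\qquad\text{for all }f\in\mathcal F^\circ, \tag{7}
$$

*with $C_J=0$ if $\rho$ is coherent. The sets $\{f\in\mathcal F^\circ:f(1)\ge-M\}$ are compact.*

*Proof.* By the definition of $a,b$ and convexity under mixtures, some density of finite penalty has positive mass strictly to the left of $J$ and strictly to the right of $J$. Apply (6), with $\mathcal G$ generated by these two events and $\varepsilon$ small. This gives $\nu_J\in\mathcal N$ with $C_J:=D(\nu_J)<\infty$ and mass at least some $\varepsilon_J>0$ on each side of $J$. In the coherent case, $C_J=0$.

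Since $\nu_J[f_z]<\infty$, the convex function $f_z$ is finite on $J$. As $J$ is arbitrary, (5) gives $f_z\in\mathcal F$ and the formula for $D$.

For $f\in\mathcal F^\circ$, the function $f-f(1)$ is nonnegative and monotone on each side of $1$. The left side of (7) is therefore at most $\nu_J[f]-f(1)\le C_J-f(1)$.

Locally bounded families of convex functions are locally equi-Lipschitz. The conditions defining $\mathcal F^\circ$ are closed, so compactness follows from the Arzelà–Ascoli theorem. ∎

The next lemma is where the weights of the lift are identified with worst-case likelihood ratios.

**Lemma 3 (Every Tangent Appears in the Lift).** *If $f$ is a $J$-tangent, then $f=f_z$ on $J$ for some $z\in Z$.*

*Proof.* Choose $\nu\in\mathcal N_J^+$ with $\nu[f]=D(\nu)$. Let $W$ have law $\nu$, and let $X=f'_+(W)$, where $f'_+$ is the right derivative. This loss is bounded. For any $W'$ with law in $\mathcal N$, the subgradient inequality gives

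$$
\mathbb E[W'X]-D(W')\le\mathbb E[W'X-f(W')]\le\mathbb E[WX-f(W)]=\mathbb E[WX]-D(\nu).
$$

By Lemma 1, $\rho(X)=\mathbb E[WX]-D(\nu)$. Let $z$ attain (3) for this $X$. Then

$$
\mathbb E\big[g(z,X)+f_z(W)-WX\big]=\nu[f_z]-D(\nu)\le0.
$$

The integrand is nonnegative by the definition of $f_z$. Hence it vanishes almost surely, and $\nu[f_z]=D(\nu)=\nu[f]$.

Vanishing of the integrand gives $f'_+(w)\in\partial f_z(w)$ for $\nu$-almost every $w$, and thus on a dense subset of $J$. Taking limits from the right shows that $f$ and $f_z$ have the same right derivative in the interior of $J$. They differ by a constant on $J$, and the constant is zero because their $\nu$-integrals agree. ∎

**Lemma 4 (Dimension Count).** *For every window $J$ and all $\mu_1,\dots,\mu_k\in\mathcal N_J$, the set*

$$
S=\{(\mu_1[f],\dots,\mu_k[f]):\ f\text{ is a }J\text{-tangent}\}
$$

*has Lebesgue measure zero in $\mathbb R^k$.*

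*Proof.* Enlarge $J$ by some $\delta>0$ on each side to a window $J'$. By Lemma 2, the sets $Z_n=\{z:|f_z|\le n\text{ on }J'\}$ cover $Z$.

Let $z\in Z_n$ and $w\in J$, and suppose that $wy-g(z,y)\ge f_z(w)-1$. Then $f_z(w\pm\delta)\ge f_z(w)-1\pm\delta y$. Consequently,

$$
|y|\le\frac{2n+1}{\delta},\qquad |g(z,y)|\le|wy|+n+1.
$$

So only points with $|y|,|g(z,y)|\le R_n$ matter in the supremum defining $f_z(w)$, where $R_n$ is independent of $z\in Z_n$ and $w\in J$.

Intersect $Z_n$ with the pieces that Assumption 1 provides for $R_n$. On each intersection, replacing $y$ by $y'$ in the supremum, and then exchanging $z$ and $z'$, gives

$$
\max_J|f_z-f_{z'}|\le(1+\max J)\,C\,\|z-z'\|.
$$

Hence the map

$$
z\mapsto\big(\mu_1[f_z],\dots,\mu_k[f_z],\,f_z(\max J)\big)\in\mathbb R^{k+1}
$$

is Lipschitz on each of countably many subsets of $\mathbb R^k$ that cover $Z$. Its image is a null set.

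If $f$ is a $J$-tangent, so is $f+\beta(w-1)$ for every real $\beta$. This change preserves the first $k$ coordinates and moves the last one over all of $\mathbb R$. By Lemma 3, the image contains $S\times\mathbb R$. Fubini's theorem shows that $S$ is null. ∎

**Lemma 5 (Connected Maximizers).** *Let $\mathcal K$ be a nonempty compact convex set of functions. Let $\Phi_t(f)$ be continuous on $[0,1]\times\mathcal K$ and concave in $f$. Then $\bigcup_t\arg\max_{\mathcal K}\Phi_t$ is connected.*

*Proof.* The set of pairs $(t,f)$ with $f\in\arg\max\Phi_t$ is compact, and its fibers over $[0,1]$ are nonempty and convex. If it split into two disjoint nonempty closed sets, each fiber would lie in one of them. Their projections would then disconnect $[0,1]$. So the set of pairs is connected, and so is its projection onto $\mathcal K$. ∎

### B. The One-Scalar Case

**Theorem 1 (One Scalar).** *For a nontrivial convex risk measure $\rho$,*

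$$
\boxed{\ \rho\text{ has a one-scalar lift}\iff\rho=\rho_h^{\rm pen}\text{ for some generator }h.\ }
$$

*If $\rho$ is coherent, this holds exactly when $\rho$ has the form (4).*

*Proof.* Proposition 1 gives sufficiency. For necessity, fix a window $J$.

*(i) A family of tangents.* For $\mu\in\mathcal N_J^+$ and $c>0$, maximize the concave functional

$$
\Phi_{\mu,c}(f)=\mu[f]-c\,f(1)^2
$$

over $\mathcal F^\circ$. Write $r=-f(1)\ge0$. By (7),

$$
\Phi_{\mu,c}(f)\le\frac{C_J+r}{\varepsilon_J}-cr^2,
$$

while $\Phi_{\mu,c}(0)=0$. By Lemma 2, maximizers exist. They lie in one compact convex set as long as $c$ is bounded away from zero.

Let $f$ be a maximizer. Differentiating along the segment from $f$ to any $\tilde f\in\mathcal F^\circ$ gives $(\mu+2cr\delta_1)[\tilde f-f]\le0$. Hence $\nu[f]=D(\nu)$ for

$$
\nu=\frac{\mu+2cr\,\delta_1}{1+2cr}\in\mathcal N_J^+.
$$

Every maximizer is therefore a $J$-tangent.

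*(ii) The tangents agree.* Let $\mathcal M$ be the set of all maximizers, over all pairs $(\mu,c)$. These pairs form a convex set, so Lemma 5 shows that $\mathcal M$ is connected. For $\mu'\in\mathcal N_J$, the set $\{\mu'[f]:f\in\mathcal M\}$ is thus an interval. By Lemma 4 with $k=1$, it is a single point.

This applies in particular to $\mu'=\delta_1$, so each $\Phi_{\mu,c}$ is constant on $\mathcal M$. Any one element $h_J\in\mathcal M$ therefore maximizes all of these functionals.

Letting $c\to0$ gives $\mu[h_J]\ge\mu[f]$ for all $\mu\in\mathcal N_J^+$ and $f\in\mathcal F^\circ$. The inequality extends to every $\mu\in\mathcal N_J$ by mixing in a vanishing amount of a law from $\mathcal N_J^+$. Thus $D(\mu)=\mu[h_J]$ on $\mathcal N_J$, and in particular $h_J(1)=0$.

*(iii) Conclusion.* Let $J$ increase to $(a,b)$. By Lemma 2, a subsequence of the $h_J$ converges to a convex $h\ge0$ with $h(1)=0$. Then $D(\mu)=\mu[h]$ on $\mathcal N$, and Remark 2 gives $\rho=\rho_h^{\rm pen}$.

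If $\rho$ is coherent, the finite numbers $\mu[h]=D(\mu)$ all vanish. So $h=0$ on $(a,b)$, which is (4). ∎

We now turn to the question of [3]. Call $\rho$ *Bayes* if there is a Borel $L:\mathbb R^2\to\mathbb R$ with $\rho(X)=\min_x\mathbb E\,L(x,X)$ on $L^\infty$, whose set of minimizers satisfies $\mathcal S(X+c)=\mathcal S(X)+c$. No further regularity of $L$ is assumed.

**Corollary 1 (Convex Bayes Risk Measures).** *A convex risk measure is Bayes if and only if it is an OCE, that is,*

$$
\rho(X)=\min_\beta\{\beta+\mathbb E\,v(X-\beta)\} \tag{8}
$$

*for a nondecreasing convex $v:\mathbb R\to\mathbb R$ with $v(0)=0$ and $v(y)\ge y$. A coherent risk measure is Bayes if and only if it equals $(1-\gamma)\mathbb E+\gamma\operatorname{CVaR}^\alpha$ for some $\gamma\in[0,1]$ and $\alpha\in(0,1]$.*

*Proof.* Given $v$, take $L(x,y)=x+v(y-x)$. Its minimizers are equivariant. One of them lies between the essential bounds of $X$, because $v(y)-y$ is convex and minimal at $0$.

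Conversely, let $\rho$ be Bayes. The mean is the case $v(y)=y$, so assume that $\rho$ is nontrivial. Put $g(\beta,y)=\beta+L(0,y-\beta)$. Then

$$
\mathbb E\,g(\beta,X)\ge\beta+\rho(X-\beta)=\rho(X).
$$

Equality holds for $\beta\in\mathcal S(X)$, since then $0\in\mathcal S(X-\beta)$. Assumption 1 holds with $y'=y+\beta'-\beta$ and $C=1$. Theorem 1 and Proposition 1 now give (8) with $v=h^*$. Only the finiteness of $v$ remains to be shown.

Choose $x\in\mathcal S(0)$. For $y>0$ and an event $A$ of probability $p>0$,

$$
\rho(y\mathbf 1_A)\le p\,L(x,y)\to0\qquad\text{as }p\to0.
$$

Suppose $v(y_0)=\infty$. The optimal $\beta$ for $y\mathbf 1_A$ in (8) must then exceed $y-y_0$. Fix $w<1$ with $h(w)<\infty$. From $v(y-\beta)\ge y-\beta$ and $v(-\beta)\ge-w\beta-h(w)$, we obtain

$$
\rho(y\mathbf 1_A)\ge(1-p)\big[(1-w)(y-y_0)-h(w)\big].
$$

For large $y$, this contradicts the preceding limit.

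In the coherent case, $v(y)=by$ for $y>0$. Finiteness then means $b<\infty$, which is $\alpha>0$ in (4). ∎

### C. Extension to Two Scalars

**Theorem 2 (Two Scalars).** *For a nontrivial coherent risk measure $\rho$,*

$$
\boxed{\ \rho\text{ has a two-scalar lift}\iff\rho=\rho_h^{\rm ball}\text{ for some generator }h.\ }
$$

*Proof.* Proposition 1 gives sufficiency. Assume that $\rho$ has a two-scalar lift.

*(i) A gauge for the ambiguity set.* Since $D\in\{0,\infty\}$, the set $\mathcal F$ is a cone. Put

$$
\mathcal H=\{f+1:\ f\in\mathcal F^\circ,\ f(1)=-1\},\qquad \Gamma(\mu)=\max_{h\in\mathcal H}\mu[h].
$$

The set $\mathcal H$ is compact and convex and contains $0$. Its members are nonnegative and vanish at $1$.

By (7) with $C_J=0$, the only $f\in\mathcal F^\circ$ with $f(1)=0$ is zero. Every $f\in\mathcal F^\circ$ is therefore $\lambda(h-1)$ for some $\lambda\ge0$ and $h\in\mathcal H$. Lemma 2 gives

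$$
D(\mu)=0\iff\Gamma(\mu)\le1,\qquad\mu\in\mathcal N. \tag{9}
$$

If $\Gamma\le1$ throughout $\mathcal N$, take $h=0$ on $(a,b)$ and apply Remark 2. Otherwise, fix any window $J$ such that $\Gamma>1$ somewhere on $\mathcal N_J$.

*(ii) The infeasible laws are connected.* Let $O=\{\mu\in\mathcal N_J^+:\Gamma(\mu)>1\}$, and let $\pi$ be the mean-one law on the two endpoints of $J$. For convex $h$, we have $\mu[h]\le\pi[h]$ for every $\mu\in\mathcal N_J$. Hence $\Gamma(\pi)>1$, and mixing with $\pi$ never decreases $\Gamma$ on $\mathcal N_J$.

Choose $t<1$ with $t\,\Gamma(\pi)>1$. Since members of $\mathcal H$ are nonnegative, the convex set $(1-t)\mathcal N_J^++t\pi$ lies in $O$. Every $\mu\in O$ is joined to this set, within $O$, by the segment ending at $(1-t)\mu+t\pi$. Thus $O$ is nonempty and polygonally connected.

By Lemma 5, the set

$$
\mathcal M=\{h\in\mathcal H:\ \mu[h]=\Gamma(\mu)\text{ for some }\mu\in O\}
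$$

is connected.

*(iii) The supporting constraint cannot turn.* Let $h\in\mathcal M$ attain $\Gamma(\mu)$, with $\mu\in O$. The law

$$
\nu=\frac{1}{\Gamma(\mu)}\,\mu+\Big(1-\frac1{\Gamma(\mu)}\Big)\delta_1\in\mathcal N_J^+
$$

satisfies $\Gamma(\nu)=\nu[h]=1$. By (9), $\lambda(h-1)$ is a $J$-tangent for every $\lambda>0$.

Fix $\mu'\in\mathcal N_J$. The set $\Sigma=\{\mu'[h]:h\in\mathcal M\}$ is an interval. Lemma 4, applied with $k=2$ to $\delta_1$ and $\mu'$, shows that

$$
\{(-\lambda,\ \lambda(s-1)):\ \lambda>0,\ s\in\Sigma\}
$$

has zero area. Hence $\Sigma$ is a single point.

All members of $\mathcal M$ therefore have the same integrals against $\mathcal N_J$. Any one of them, say $h_J$, satisfies $\mu[h_J]=\Gamma(\mu)$ for all $\mu\in O$. Since $\mathcal H$ is bounded on $J$, the function $\Gamma$ is continuous along segments in $\mathcal N_J$. The identity thus extends to every $\mu\in\mathcal N_J$ with $\Gamma(\mu)>1$.

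*(iv) Conclusion.* Let $J$ increase to $(a,b)$, and let $h\in\mathcal H$ be a subsequential limit of the $h_J$. Then $\mu[h]\le\Gamma(\mu)$ on $\mathcal N$, with equality whenever $\Gamma(\mu)>1$. By (9), $D(\mu)=0$ exactly when $\mu[h]\le1$. Remark 2 gives $\rho=\rho_h^{\rm ball}$. ∎

*Remark 3 (Convexity at No Cost).* The lifts of Proposition 1 are jointly convex and nondecreasing in $y$, so they preserve convexity of the learning problem. In the settings of Theorems 1 and 2, any lift can therefore be replaced by one with these properties, without adding a scalar.

### D. Extension to Any Number of Scalars

**Theorem 3 (Strict Hierarchy).** *Let $h_1,\dots,h_m$ be generators, $m\ge1$, and let $\rho$ be the worst-case expectation over the densities with $\mathbb E\,h_i(W)\le1$ for all $i$. Suppose there is a mean-one law $\nu$, whose support is a nondegenerate compact interval $J$, such that:*

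1. *each $h_i$ is finite on a neighborhood of $J$, and $\nu[h_i]=1$;*
2. *the functions $w-1,\ h_1-1,\dots,h_m-1$ are linearly independent on $J$.*

*Then the least number of scalars in a lift of $\rho$ is $m+1$. Such examples exist for every $m$.*

*Proof.* Proposition 1 gives a lift with $m+1$ scalars.

Mix $\delta_1$ with a small amount of the mean-one law on the endpoints of a slightly larger interval than $J$. The result is feasible, so $\rho$ is nontrivial and $J$ is a window.

For $\lambda\in(0,\infty)^m$, the function $f^\lambda=\sum_i\lambda_i(h_i-1)$ is the conjugate of the lift in Proposition 1 at $(0,\lambda)$. It belongs to $\mathcal F$ by Lemma 2. Since $\nu[f^\lambda]=0=D(\nu)$, it is a $J$-tangent.

The vectors $(\mu[h_i-1])_{i\le m}$, for $\mu\in\mathcal N_J$, span $\mathbb R^m$. Otherwise a nontrivial combination $\psi$ of the $h_i-1$ would integrate to zero against all of $\mathcal N_J$. Testing against $\delta_1$ and two-point laws would make $\psi$ a multiple of $w-1$ on $J$, contradicting condition 2.

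We can thus choose $\mu_1,\dots,\mu_m\in\mathcal N_J$ so that the linear map $\lambda\mapsto(\mu_j[f^\lambda])_{j\le m}$ is invertible. The image of the positive orthant has positive measure. By Lemma 4, no lift has $m$ or fewer scalars.

For an example, take $\nu$ uniform on $[1/2,3/2]$ and $h_i(w)=(2i+1)(2w-2)^{2i}$ for $w\ge0$. ∎

For jointly convex lifts, there is a description for every $k$. Here neither Assumption 1 nor attainment is required.

**Theorem 4 (Jointly Convex Lifts).** *For a nontrivial coherent risk measure $\rho$ and $k\ge1$, the following are equivalent.*

*(a) Some convex $g:\mathbb R^k\times\mathbb R\to\mathbb R\cup\{\infty\}$ satisfies $\rho(X)=\inf_z\mathbb E\,g(z,X)$ for all simple $X$.*

*(b) For some $1\le d\le k$, there is a convex set $K\subseteq[0,\infty)\times\mathbb R^{d-1}$, with $(1,0)$ in its interior, such that*

$$
\rho(X)=\sup\{\mathbb E[WX]:\ (W,V)\text{ simple and }K\text{-valued},\ \mathbb E(W,V)=(1,0)\}. \tag{10}
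$$

*Proof.* Assume (b), and perturb the mean constraint in (10). The optimal value is concave and finite near the unperturbed constraint, so it has a supergradient there. As in Proposition 1, this gives (a) with

$$
g(\beta,\lambda;y)=\beta+\sup_{(w,v)\in K}\{w(y-\beta)+\langle\lambda,v\rangle\}.
$$

Now assume (a), and let $d\le k$ be the least dimension for which it holds. Dimension zero gives only the mean, so $d\ge1$.

*(i) Closure.* Since $g(z,y)\ge y$, the function $g$ is proper. Its closure is its limit along segments from a fixed relative interior point of its domain [16, Thm. 7.5]. As $X$ is simple and $\rho$ is continuous in the supremum norm, the closure also satisfies (a). So assume that $g$ is closed. Let $g^*(v,w)$ be its conjugate in both variables, and let $B=\operatorname{dom}g^*$.

*(ii) Minimality.* The projection of $B$ onto the $v$-coordinates has $0$ in its interior. Otherwise $\langle e,v\rangle\le0$ on $B$ for some $e\ne0$, and $g(z+te,y)$ is nonincreasing in $t$. Its limit as $t\to\infty$ is convex, satisfies (a), and is constant along $e$. This contradicts the minimality of $d$.

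*(iii) Duality.* For simple $X$, let

$$
\Psi(u)=\sup\{\mathbb E[WX-g^*(V,W)]:\ (V,W)\text{ simple and }B\text{-valued},\ \mathbb EV=u\}.
$$

This function is concave, and $\sup_u\{\Psi(u)+\langle z,u\rangle\}=\mathbb E\,g(z,X)$. Hence $\Psi<\infty$ everywhere, and by (ii) it is finite near $0$. A supergradient at $0$ gives $\Psi(0)=\rho(X)$.

Taking $X=0$ shows that $\mathbb E\,g^*(V,W)\ge0$ whenever $\mathbb EV=0$. Using $\rho(X)=\rho(tX)/t$ and letting $t\to\infty$, we obtain

$$
\rho(X)=\sup\{\mathbb E[WX]:\ (V,W)\text{ simple and }B\text{-valued},\ \mathbb EV=0\}.
$$

*(iv) Removing a coordinate.* The choices $X=\pm1$ show that $(0,w)\in B$ only for $w=1$. If $B$ had an interior point, then by (ii) and convexity it would have one with $v=0$, which is impossible. So $B$ lies in a hyperplane, and by (ii) this hyperplane has the form $w=1+\langle e,v\rangle$. Here $e\ne0$, because $\rho$ is not the mean.

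Change coordinates linearly so that $v_1=w-1$. Let $K$ be the image of $B$ in the coordinates $(w,v_2,\dots,v_d)$. Then $(1,0)$ is interior to $K$, and (10) holds for simple $X$.

Every $(w,v)\in K$ is the value of some feasible vector on an event $A$ of positive probability. Monotonicity gives $-w\,\mathbb P(A)\le\rho(-\mathbf 1_A)\le0$, so $w\ge0$. Both sides of (10) are then $1$-Lipschitz in the supremum norm, and the identity extends to $L^\infty$. ∎

## V. Examples

*Mean–CVaR.* By Theorem 1, the objective chosen in [1], together with its limit $\alpha=0$, exhausts the coherent objectives available with one scalar. Its two risk weights, $1-\gamma$ and $1-\gamma+\gamma/\alpha$, are the endpoints $a$ and $b$.

*Kullback–Leibler and $\chi^2$.* The penalized objectives need one scalar. The balls of positive radius have $a=0$ and $b=\infty$, but they are not the essential supremum, so they are not of the form (4). They need exactly two scalars. No lift can dispense with the second multiplier.

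*Two tail levels.* The average of $\operatorname{CVaR}^{\alpha_1}$ and $\operatorname{CVaR}^{\alpha_2}$, with $0<\alpha_2<\alpha_1<1$, has a lift with two thresholds. Theorem 2 predicts that it is a single divergence ball. Indeed, its densities are the sums $W_1+W_2$ with $0\le W_i\le1/(2\alpha_i)$ and $\mathbb EW_i=1/2$. A density splits in this way exactly when

$$
W\le\frac1{2\alpha_1}+\frac1{2\alpha_2},\qquad \mathbb E\Big(W-\frac1{2\alpha_1}\Big)_+\le\frac12.
$$

This is one divergence constraint, with a piecewise linear generator of bounded domain.

## VI. Conclusion and Future Work

Divergence penalties and divergence balls are singled out by a computational property. The former are the convex robust objectives that become expected losses with one auxiliary scalar. The latter are the coherent objectives that do so with two. Both results follow from counting the tangents that any lift must contain.

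**Future directions.** The following cases are not settled here.

- *Nonconvex lifts with more scalars.* For $k\ge3$, we do not know whether a nonconvex lift can use fewer scalars than every convex one. Two-scalar lifts of noncoherent objectives also remain unclassified.
- *Weaker reductions.* Our lifts reproduce the value of the objective by minimization alone. Saddle-point lifts, and lifts that preserve only the minimizers, call for separate arguments.
- *Several samples.* Letting $g$ depend on a mini-batch of losses enlarges the class. The trade-off between batch size and number of scalars is open.
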